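\documentclass[orivec]{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\QP}{\mathsf{QP}}
\newcommand{\at}[1]{\mathsf{#1}}
\allowdisplaybreaks

\begin{document}
\title{Approximating Inconsistency Measures under Functional Dependencies: A Five-Class Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Parisi and Grant adapted inconsistency measures to relational databases. They left open the complexity of the hitting-set measure, and asked when the hard measures can be evaluated efficiently. We study three quantities behind these measures: the hitting-set measure itself, Knight's probabilistic degree of consistency, and the size of a largest consistent subset. For every fixed set of functional dependencies, we determine whether each quantity can be computed in polynomial time exactly, within a constant factor, within a polylogarithmic factor, or in none of these ways. Five classes of dependency sets arise, and the class of a given set can be found in polynomial time. The lower bounds assume $\PT\neq\NP$, except that excluding polylogarithmic factors assumes that $\NP$ has no quasi-polynomial algorithms.

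Without complexity assumptions, we show that the same classes determine how closely the first two quantities are controlled by the largest set of pairwise conflicting tuples.
\end{abstract}

\section{Introduction}

An inconsistency measure can be used to monitor or compare databases only if its value can be computed, or at least estimated. Parisi and Grant~\cite{PG19} transferred the main measures for propositional knowledge bases to relational databases (see also~\cite{PG23}). Several of them become tractable, but the deletion measure $\I_H$ and the probabilistic measure $\I_\eta$ stay hard in data complexity. The complexity of the hitting-set measure $\I_{hs}$ was left open in~\cite{PG19}, together with the task of finding tractable cases and efficient algorithms for the hard measures.

The best understood constraints are functional dependencies (FDs). Livshits, Kimelfeld and Roy~\cite{LKR20} proved that for each FD set, $\I_H$ is either computable in polynomial time or APX-complete. Miao et al.~\cite{Miao20} improved the constants on both sides. Related measures are studied in~\cite{Bertossi19,LKTIKR21}, and there is a dichotomy for counting repairs~\cite{LKW21}. In the results on $\I_H$ all hard FD sets look much alike, because $\I_H$ is a vertex cover number and can always be approximated within a factor $2$.

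That guarantee says nothing about how much of a badly inconsistent database can be kept. Nor does it help with $\I_{hs}$, which counts the consistent sources needed to explain the data, or with the degree of consistency $\eta=1-\I_\eta$. To our knowledge, approximability has not been classified for any of these three quantities. We show that for them the hard FD sets differ greatly.

\vspace*{1mm}
\noindent
\textbf{Contribution.}
Let $\alpha=|D|-\I_H$ be the size of a largest consistent subset of a database $D$. We define four nested families $\F_1\subset\F_2\subset\F_3\subset\F_4$ of FD sets by short conditions that can be tested in polynomial time (Definition~\ref{def:classes}). They divide all FD sets into five classes. Our results, in data complexity, are as follows (Theorems~\ref{th:main} and~\ref{th:structure}).
\begin{itemize}
\item
In $\F_4$, all of $\alpha$, $\eta$ and $\I_{hs}$ have polylogarithmic approximations. Outside $\F_4$, none can be approximated within $2^{\log^{1-\epsilon}|D|}$, for any $\epsilon>0$, unless $\NP$ has quasi-polynomial algorithms.
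\item
If $\PT\neq\NP$, then $\alpha$ and $\eta$ have constant-factor approximations exactly in $\F_3$. So there is an intermediate class $\F_4\setminus\F_3$. It already contains a set of three FDs on four attributes.
\item
If $\PT\neq\NP$, then $\I_{hs}$ has a constant-factor approximation exactly in $\F_2$, and each of the three quantities is computable in polynomial time exactly in $\F_1$. This answers the question of~\cite{PG19} on $\I_{hs}$ for FDs. For $\alpha$, the boundary of exact computation was known~\cite{LKR20}.
\item
Unconditionally, the four families are characterized by four inequalities between the clique number of the conflict graph and its ordinary or fractional chromatic number.
\end{itemize}

Our algorithms round one linear program. The constant-factor rounding is a nested form of the shared thresholds of Kleinberg and Tardos~\cite{KT02}. The lower bounds encode instances tuple by tuple, in the manner of fact-wise reductions~\cite{Kimelfeld12,LKR20}. The two strongest ones use the $3$-coloring game of Feige et al.~\cite{FHKS02}, whose perfect strategies cover all answers, an idea that goes back to Feige and Kilian~\cite{FK98}. Chuzhoy, Kim and Nimavat~\cite{CKN18} use that game for a graph partitioning problem resembling our Construction~II. For the intermediate class we combine many scales of which a solution can serve only a few, a theme also found in the hardness of unique coverage~\cite{DFHS08}.

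\section{Preliminaries}\label{sec:prelim}

We fix notation in Section~\ref{sec:notation}, recall the measures in Section~\ref{sec:measures}, and collect some facts on FD sets in Section~\ref{sec:closure}.

\subsection{Notation for Relational Databases}\label{sec:notation}

Let $U$ be a finite set of attributes with infinite domains, and $\Sigma$ a set of FDs over $U$. A \emph{database} $D$ is a finite nonempty set of tuples over $U$, and $n=|D|$. FDs cause no conflicts between different relations, so for a scheme with several relations the hardest one decides the complexity. We write $t[S]$ for the restriction of a tuple $t$ to $S\subseteq U$, and $D[S]=\{t[S]\mid t\in D\}$. Restrictions to different attribute sets are different objects.

The \emph{closure} $S^+$ is the set of attributes $A$ such that $\Sigma$ implies $S\to A$. The set $S$ is \emph{closed} if $S^+=S$. Intersections of closed sets are closed. The \emph{agree set} $\ag(t,t')$ is the set of attributes on which $t$ and $t'$ are equal. Two tuples \emph{conflict}, that is, jointly violate $\Sigma$, iff their agree set is not closed. A set of tuples is consistent iff it is independent in the resulting \emph{conflict graph}. We write $\alpha$, $\omega$, $\chi$ and $\chi_f$ for the independence, clique, chromatic and fractional chromatic numbers of this graph. They satisfy
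\begin{equation}\label{eq:basic}
\max\{\omega,\ n/\alpha\}\ \leq\ \chi_f\ \leq\ \chi .
\end{equation}

Throughout, $U$ and $\Sigma$ are fixed and constants may depend on them. To \emph{approximate $f$ within $\rho$} is to compute, in deterministic polynomial time, a number $x$ with $x\leq f(D)\leq\rho x$. A PTAS does so for every fixed $\rho>1$. We write $\QP$ for deterministic time $2^{(\log n)^{O(1)}}$. Logarithms written $\log$ are to base $2$.

\subsection{Review of the Inconsistency Measures}\label{sec:measures}

The following measures originate in~\cite{GH13}, \cite{Thimm16} and~\cite{Knight02}, respectively. In~\cite{PG19} the last two are defined through truth assignments to the tuples that satisfy the constraints. Such an assignment is the same thing as a consistent subset.

\begin{definition}[Database Inconsistency Measures~\cite{PG19}]
For a database $D$:
\begin{itemize}
\item $\I_H(D)$ is the least number of tuples whose deletion makes $D$ consistent.
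\item $\I_{hs}(D)+1$ is the least number of consistent subsets that cover $D$.
\item $\I_\eta(D)=1-\eta$, where $\eta$ is the largest number such that some random consistent subset contains each tuple of $D$ with probability at least $\eta$.
\end{itemize}
\end{definition}

Thus $\I_H=n-\alpha$, $\I_{hs}=\chi-1$ and $\eta=1/\chi_f$. Under FDs, $\I_\eta$ is either $0$ or lies in $[1/2,1)$, so a factor $2$ for $\I_\eta$ only tells whether $D$ is consistent. We therefore approximate $\eta$, which is the quantity Knight introduced.

\begin{example}\label{ex:cycle}
A customer table has the attributes $\at{I}$ (identifier), $\at{Z}$ (zip code), $\at{A}$ (area code) and $\at{S}$ (state), and the FDs $\at{Z}\to\at{S}$ and $\at{A}\to\at{S}$. The tuples
\[
(1,z_1,a_1,s_1),\ (2,z_1,a_2,s_2),\ (3,z_1,a_3,s_1),\ (4,z_2,a_3,s_2),\ (5,z_2,a_1,s_3)
\]
have a $5$-cycle as conflict graph. So $\alpha=\omega=2$, $\chi_f=5/2$ and $\chi=3$, which gives $\I_H=3$, $\I_\eta=3/5$ and $\I_{hs}=2$.
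\end{example}

\subsection{Quasi-Closed and Essential Sets}\label{sec:closure}

The next notions underlie the canonical basis of Guigues and Duquenne~\cite{GD86}; see~\cite[Section~3]{Wild17}, where our quasi-closed sets are called properly quasiclosed.

\begin{definition}[Quasi-Closed, Pseudo-Closed and Essential Sets]
A set $W\subseteq U$ is \textbf{quasi-closed} if it is not closed, but $W\cap C$ is closed for every closed $C$ with $W\not\subseteq C$. It is \textbf{pseudo-closed} if it is minimal among the quasi-closed sets with the same closure. The closures of quasi-closed sets are called \textbf{essential}.
\end{definition}

There are at most $|\Sigma|$ pseudo-closed sets, and they can be computed from $\Sigma$ in polynomial time~\cite[Section~3.2]{Wild17}. Two sets are \emph{comparable} if one contains the other.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(i)] If $S$ is not closed, then $S\cap W^+=W$ for some quasi-closed $W$. Hence $S$ is closed iff $X^+\subseteq S$ for all pseudo-closed $X\subseteq S$.
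\item[(ii)] If $X,Y$ are quasi-closed with incomparable closures, then $X\cap Y^+$, $Y\cap X^+$ and $X\cap Y$ are closed.
\item[(iii)] If $X\neq Y$ are pseudo-closed and $X^+=Y^+$, then $X\cap Y$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a minimal closed $P$ such that $W=S\cap P$ is not closed; $U$ is a candidate. From $W\subseteq W^+\subseteq P$ we get $S\cap W^+=W$. If $C$ is closed and $W\not\subseteq C$, then $P\cap C\subsetneq P$, so $W\cap C=S\cap P\cap C$ is closed. For the second claim take a pseudo-closed $X\subseteq W$ with $X^+=W^+\not\subseteq S$.

(ii) We have $X\not\subseteq Y^+$ and $Y\not\subseteq X^+$, so the first two sets are closed. The third is their intersection.

(iii) Let $S=X\cap Y$. If a closed $C$ contains neither $X$ nor $Y$, then $S\cap C=(X\cap C)\cap(Y\cap C)$ is closed. So if $S$ were not closed, it would be quasi-closed, and minimality would give $S^+\neq X^+$. But then $C=S^+$ contains neither $X$ nor $Y$, and $S=S\cap C$ is closed.
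\qed
\end{proof}

\section{Five Classes of Functional Dependencies}\label{sec:classes}

We can now define the families and state the main results.

\begin{definition}[The Families $\F_1,\dots,\F_4$]\label{def:classes}
An FD set belongs to
\begin{description}
\item[$\F_1$] if it is in $\F_2$ and no three pseudo-closed sets have the same closure;
\item[$\F_2$] if every pseudo-closed set is comparable with every essential set;
\item[$\F_3$] if $U\setminus\{B\}$ is closed whenever $P,Q$ are incomparable essential sets and $B\in Q\setminus P$;
\item[$\F_4$] if, whenever $P,Q$ are incomparable essential sets, $A\in P\setminus Q$ and $B\in Q\setminus P$,
\[
\mbox{\upshape(a)}\ \ Q\setminus\{B\}\mbox{ is closed,}\qquad\mbox{and}\qquad
\mbox{\upshape(b)}\ \ (U\setminus\{A,B\})^+\neq U .
\]
\end{description}
\end{definition}

The condition for $\F_3$ says that incomparable essential sets differ only in attributes that no nontrivial FD determines. In $\F_2$ the essential sets form a chain, so $\F_2\subseteq\F_3$. Intersecting closed sets shows that $\F_3\subseteq\F_4$. All four conditions can be tested in time polynomial in the size of $U$ and $\Sigma$.

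\begin{example}\label{ex:classes}
All five classes occur over the attributes of Example~\ref{ex:cycle}.
\begin{itemize}
\item $\{\at{Z}\to\at{S}\}$ has a single pseudo-closed set and is in $\F_1$.
\item Declaring each of $\at{I}$, $\at{Z}$ and $\at{A}$ a key gives three pseudo-closed sets, all with closure $U$. This FD set is in $\F_2\setminus\F_1$.
\item $\Sigma_{ex}=\{\at{Z}\to\at{S},\ \at{A}\to\at{S}\}$ has the pseudo-closed sets $\at{Z},\at{A}$ and the essential sets $\at{ZS},\at{AS}$. Only $\at{S}$ is determined, so $\Sigma_{ex}\in\F_3\setminus\F_2$.
\item $\Sigma_{ex}\cup\{\at{IZ}\to\at{A}\}$ has the further essential set $U$. Now $\at{A}$ is determined, while $\at{S}$ and $\at{IS}$ are closed. This FD set is in $\F_4\setminus\F_3$.
\item $\Sigma_{ex}\cup\{\at{I}\to\at{ZA}\}$ violates (b), and $\{\at{I}\to\at{A},\ \at{Z}\to\at{S}\}$ violates (a). Both are outside $\F_4$.
\end{itemize}
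So declaring the identifier a key moves $\Sigma_{ex}$ into the hardest class.
\end{example}

\begin{theorem}\label{th:main}
For every fixed FD set $\Sigma$, the approximability of $\alpha=n-\I_H$, $\eta=1-\I_\eta$ and $\I_{hs}$ is as shown in Table~\ref{tab:main}. The achievable factors are unconditional. The excluded factors assume $\PT\neq\NP$ or, where starred, $\NP\not\subseteq\QP$.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||l||c|c||c|c||}
\hline
 & \multicolumn{2}{c||}{$\alpha$ and $\eta$} & \multicolumn{2}{c||}{$\I_{hs}$}\\
\cline{2-5}
Class & achievable & excluded & achievable & excluded\\
\hline\hline
$\F_1$ & exact & -- & exact & --\\
\hline
$\F_2\setminus\F_1$ & $O(1)$ & PTAS & $O(1)$ & PTAS\\
\hline
$\F_3\setminus\F_2$ & $O(1)$ & PTAS & $O(\log n)$ & $O(1)$\\
\hline
$\F_4\setminus\F_3$ & $\log^{O(1)}n$ & $O(1)$; $o(\log\log n)\,^*$ & $\log^{O(1)}n$ & $O(1)$; $o(\log\log n)\,^*$\\
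\hline
outside $\F_4$ & -- & $O(1)$; $2^{\log^{1-\epsilon}n}\ ^*$ & -- & $O(1)$; $2^{\log^{1-\epsilon}n}\ ^*$\\
\hline
\end{tabular}
\vspace*{2mm}
\caption{Polynomial-time approximation factors in data complexity. Exclusions assume $\PT\neq\NP$ ($^*$: $\NP\not\subseteq\QP$), and $\epsilon>0$ is arbitrary.}
\label{tab:main}
\end{table}

A set of pairwise conflicting tuples is the simplest evidence that $\I_{hs}=\chi-1$ and $\I_\eta=1-1/\chi_f$ are large. The second theorem tells how good this evidence is.

\begin{theorem}\label{th:structure}
Let $\Sigma$ be an FD set. Over all databases,
\begin{enumerate}
\item $\chi=\omega$ iff $\Sigma\in\F_1$;
\item $\chi=O(\omega)$ iff $\Sigma\in\F_2$;
\item $\chi_f=O(\omega)$ iff $\Sigma\in\F_3$;
\item $\chi_f=O(\omega\log^{d}(2\omega))$ for some constant $d$ iff $\Sigma\in\F_4$.
\end{enumerate}
Moreover, there is an absolute constant $\delta'>0$ such that every $\Sigma\notin\F_4$ has databases with $\chi_f\geq\omega^{1+\delta'}$ and $\chi_f$ arbitrarily large.
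\end{theorem}

We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Algorithms for the Inconsistency Measures}\label{sec:upper}

\subsection{Chains of Essential Sets}

The first algorithm follows the recursion of~\cite{LKR20}, with edge coloring added to matching.

\begin{proposition}\label{prop:chain}
If $\Sigma\in\F_2$, one can compute in polynomial time a clique and a proper coloring of the conflict graph whose sizes are within a constant factor. If $\Sigma\in\F_1$, the sizes are equal, and $\alpha$ is also computable in polynomial time.
\end{proposition}

\begin{proof}
Let $P_1\subsetneq\dots\subsetneq P_r$ be the essential sets and $P_0=\emptyset$. Let $X_{s,1},\dots,X_{s,k_s}$ be the pseudo-closed sets with closure $P_s$. By the definition of $\F_2$ they all contain $P_{s-1}$. Let $c_s$ be the product of those $k_i$ with $i\geq s$ and $k_i\geq3$. By downward induction on $s$, we achieve the factor $c_s$ on databases whose tuples all agree on $P_{s-1}$. For $s=r+1$ such a database is consistent by Lemma~\ref{lem:closure}(i).

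For $s\leq r$, split the database into blocks by the value on $P_s$, and solve each block recursively. By Lemma~\ref{lem:closure}(i), tuples from different blocks conflict iff they agree on some $X_{s,i}$. Represent a block containing $t$ by the hyperedge $\{t[X_{s,1}],\dots,t[X_{s,k_s}]\}$. Two blocks are then completely in conflict if their hyperedges meet, and have no conflict otherwise.

Take one copy of the hyperedge for each color used in its block, and let $\Delta$ be the maximum degree. The cliques of the blocks at a vertex of degree $\Delta$ together form a clique of size at least $\Delta/c_{s+1}$. A proper coloring of the hyperedge copies gives a proper coloring of the tuples. The greedy method uses at most $k_s\Delta$ colors. If $k_s=1$ then $\Delta$ colors clearly suffice, and if $k_s=2$ they suffice by K\"onig's edge coloring theorem for bipartite multigraphs.

Finally, $\alpha$ is the maximum weight of a matching when each block is weighted by its own independence number. For $k_s\leq2$ this is computable in polynomial time.
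\qed
\end{proof}

\subsection{A Linear Program and Its Rounding}

\begin{definition}[Feasible Weighting]
A \textbf{feasible weighting} of $D$ assigns a number $y(t[S])\geq0$ to every restriction of a tuple of $D$, with value $1$ on the empty tuple, such that for all $t\in D$ and $S\subseteq S'\subseteq U$,
\begin{align}
y(t[S'])&\leq y(t[S]),\label{eq:mono}\\
\sum_{p\in D[S^+],\ p[S]=t[S]}y(p)&\leq y(t[S]).\label{eq:pack}
\end{align}
\end{definition}

This is a linear system of polynomial size. A nonempty consistent subset gives a feasible weighting, with value $1$ on the restrictions of its tuples and $0$ elsewhere. The following proposition is an approximate converse.

\begin{proposition}\label{prop:round}
Let $\Sigma\in\F_4$, and let $y$ be feasible with $y(t)\geq1/\nu$ for all $t\in D$. There is a random consistent $J\subseteq D$ with $\Pr[t\in J]\geq y(t)/\rho$ for all $t\in D$, where $\rho=O(\log^{d}(2\nu))$ and $d=2^{|U|}$. If $\Sigma\in\F_3$, one can take $\rho=O(1)$.
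\end{proposition}

The conditions (a) and (b) enter the proof only through the next lemma.

\begin{lemma}\label{lem:sep}
Let $\Sigma\in\F_4$, and let $\mathcal{W}$ be a family of quasi-closed sets, none of which contains the closure of any member. Then $\bigcap_{W\in\mathcal{W}}W^+$ is contained in no member of $\mathcal{W}$.
\end{lemma}

\begin{proof}
Let $\mathcal{P}$ be the set of closures of members. Fix $W\in\mathcal{W}$ and put $Q=W^+$. Consider the nonempty sets $P\setminus W$ for $P\in\mathcal{P}$ with $P\subseteq Q$. Suppose two of them, $P\setminus W$ and $P'\setminus W$, are incomparable. Then there are $A\in P\setminus P'$ and $B\in P'\setminus P$, both in $W^+\setminus W$. So $(U\setminus\{A,B\})^+=U$, contrary to (b). Hence these sets form a chain, and they have a common element $B\in Q\setminus W$.

Suppose $B\notin P$ for some $P\in\mathcal{P}$. Then $P$ and $Q$ are incomparable, so $Q\setminus\{B\}$ is closed by (a). It contains $W$, contrary to $W^+=Q$. Thus $B$ lies in all closures but not in~$W$.
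\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:round}]
Let $m$ be the number of quasi-closed sets. If $m=0$, take $J=D$. Otherwise put $\varepsilon=1/(4m)$. We will \emph{select} tuples at random, and let $J$ consist of the selected tuples that conflict with no selected tuple.

For quasi-closed $W$, call $t'$ a \emph{$W$-rival} of $t$ if $\ag(t,t')\cap W^+=W$. By Lemma~\ref{lem:closure}(i), every tuple in conflict with $t$ is a $W$-rival for some $W$. We will ensure that, for all $t$ and $W$,
\begin{equation}\label{eq:rival}
\Pr[\mbox{some $W$-rival of $t$ is selected}\mid t\mbox{ is selected}]\leq2\varepsilon .
\end{equation}
A union bound then gives $\Pr[t\in J]\geq\frac12\Pr[t\mbox{ is selected}]$.

\smallskip\noindent
\emph{Selection for $\F_4$.}
The \emph{profile} of $t$ is the function $S\mapsto\lfloor\log(1/y(t[S]))\rfloor$. It is monotone by~\eqref{eq:mono}, and at most $\log^d(2\nu)$ profiles occur. Choose one of them, $h$, uniformly at random. For $\theta=1,\dots,h(U)$, let $\mathcal{W}_\theta$ be the family of quasi-closed $W$ with $h(W)<\theta\leq h(W^+)$. Let $Z_\theta$ be the intersection of their closures, or $U$ if there are none. Since $h$ is monotone, Lemma~\ref{lem:sep} applies, and
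\begin{equation}\label{eq:sep}
Z_\theta\subseteq W^+\quad\mbox{and}\quad Z_\theta\not\subseteq W\qquad\mbox{for all }W\in\mathcal{W}_\theta .
\end{equation}
Toss a fair coin for each pair $(\theta,z)$ with $z\in D[Z_\theta]$. Also toss a coin with success probability $\varepsilon$ for each $p\in D[P]$ with $P$ essential. All coins are independent. Select $t$ if its profile is $h$ and the coins of all pairs $(\theta,t[Z_\theta])$ and of all $t[P]$ succeed. This has probability at least $\varepsilon^m y(t)/\log^d(2\nu)$.

Condition on $t$ being selected, and let $P=W^+$. Consider the values $p=t'[P]$ of $W$-rivals $t'$ with profile $h$. Each has $y(p)>2^{-h(P)-1}$, while $y(t[W])\leq2^{-h(W)}$. By~\eqref{eq:pack} there are at most $2^{h(P)-h(W)+1}$ such values. A rival with value $p$ is selected only if the coin of $p$ succeeds, and so do the coins of $(\theta,p[Z_\theta])$ for $h(W)<\theta\leq h(P)$. By~\eqref{eq:sep} these coins are determined by $p$, and none is a coin of $t$. They all succeed with probability $\varepsilon2^{h(W)-h(P)}$. Summing over $p$ gives~\eqref{eq:rival}.

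\smallskip\noindent
\emph{Selection for $\F_3$.}
Let $R$ be the set of attributes $B$ such that $U\setminus\{B\}$ is not closed. Then $S^+\setminus S\subseteq R$ for all $S$. Incomparable essential sets have the same intersection with $R$. So the sets $P\cap R$, for essential $P$, form a chain $K_1\subsetneq\dots\subsetneq K_r$. Say that $P$ has \emph{level} $s$ if $P\cap R=K_s$. Each essential set contains all those of lower level. Let $Z_s$ be the union of $K_s$ and all essential sets of level below $s$. It is contained in every essential set of level at least $s$.

Put $\mu_0(t)=1$ and $\mu_s(t)=\min\{y(t[P])\mid P\mbox{ has level }s\}$. By~\eqref{eq:mono} we have $\mu_{s-1}(t)\geq\mu_s(t)\geq y(t)$. Draw independent uniform numbers $\xi(s,z)\in[0,1]$ for $z\in D[Z_s]$. Select $t$ if
\[
\xi(s,t[Z_s])\leq\varepsilon\,\mu_s(t)/\mu_{s-1}(t)\qquad\mbox{for }s=1,\dots,r .
\]
This has probability $\varepsilon^r\mu_r(t)\geq\varepsilon^r y(t)$.

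Condition on $t$ being selected, and let $P=W^+$ have level $s$. Let $j$ be least with $K_j\not\subseteq W$. We have $j\leq s$, since $\emptyset\neq P\setminus W\subseteq K_s$. Every essential $P'$ of level below $j$ is contained in $W$: indeed $P'\cap R\subseteq W$ by the choice of $j$, and $P'\setminus R\subseteq P\setminus R\subseteq W$. So every $W$-rival $t'$ has
\[
\mu_{j-1}(t')=\mu_{j-1}(t)\geq y(t[W]).
\]
Fix the value $p=t'[P]$ of such a rival. It determines $\mu_i(t')$ for $i<s$, and $\mu_s(t')\leq y(p)$. For $j\leq i\leq s$ it also determines $t'[Z_i]$, which differs from $t[Z_i]$ because $K_j\subseteq Z_i\subseteq P$ and $K_j\not\subseteq W$. The numbers $\xi(i,p[Z_i])$ for these $i$ are thus unaffected by the conditioning. Hence some rival with value $p$ is selected with probability at most
\[
\Bigg(\prod_{i=j}^{s-1}\frac{\varepsilon\,\mu_i(t')}{\mu_{i-1}(t')}\Bigg)\frac{\varepsilon\,y(p)}{\mu_{s-1}(t')}
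\ \leq\ \frac{\varepsilon\,y(p)}{\mu_{j-1}(t')}\ \leq\ \frac{\varepsilon\,y(p)}{y(t[W])} .
\]
Summing over $p$ and using~\eqref{eq:pack} gives~\eqref{eq:rival}.
\qed
\end{proof}

To estimate the measures we need only the existence of these distributions, so the resulting algorithms are deterministic.

\begin{corollary}\label{cor:approx}
If $\Sigma\in\F_3$, then $\chi_f=O(\omega)$, both $\alpha$ and $\eta$ can be approximated within $O(1)$, and $\I_{hs}$ within $O(\log n)$. If $\Sigma\in\F_4$, then $\chi_f=O(\omega\log^d(2\omega))$, and all three quantities can be approximated within $\log^{O(1)}n$.
\end{corollary}

\begin{proof}
Define integers $w(s)$ for $s\in D[S]$ by downward induction on $S$. For $S=U$ let $w(s)=1$. Otherwise let $w(s)$ be the largest of the following numbers: the values $w(s')$ of the proper extensions $s'$ of $s$ and, if $S$ is not closed, the sum of $w(p)$ over the extensions $p\in D[S^+]$ of $s$. Tuples that agree on $S$ but not on $S^+$ conflict. By induction, the tuples extending $s$ therefore include a clique of size $w(s)$.

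Let $w_0$ be the value of $w$ on the empty tuple. Then $y=w/w_0$ is feasible, and $y(t)=1/w_0$ for all $t\in D$. Proposition~\ref{prop:round} with $\nu=w_0$ gives
\[
w_0\leq\omega\leq\chi_f\leq\rho\,w_0 .
\]
This proves the claims on $\chi_f$ and $\eta$. Next, $\lceil\rho w_0\ln(2n)\rceil$ independent copies of $J$ cover $D$ with probability at least $1/2$. So $w_0$ approximates $\chi$ within $O(\rho\log n)$. Consistency can be tested in polynomial time, and $\chi/2\leq\I_{hs}\leq\chi$ on inconsistent databases. This proves the claims on $\I_{hs}$.

For $\alpha$, compute a feasible $y$ that maximizes $\lambda=\sum_{t\in D}y(t)$. Then $\lambda\geq\alpha\geq1$. Deleting the tuples with $y(t)<1/(2n)$ preserves feasibility and loses at most $1/2\leq\lambda/2$ from the sum. Proposition~\ref{prop:round} with $\nu=2n$ gives $\alpha\geq\lambda/(2\rho)$.
\qed
\end{proof}

\section{Hardness of Approximating the Inconsistency Measures}\label{sec:lower}

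We use three published results. The first two are as follows, and the third is stated in Section~\ref{sec:game}.

\begin{description}
\item[(H1)] \cite[Proposition~15]{FHKS02} There is $\gamma>0$ such that it is $\NP$-hard to distinguish $5$-regular graphs that are $3$-colorable (\emph{yes-graphs}) from $5$-regular graphs in which every assignment of three colors leaves at least a $\gamma$ fraction of the edges monochromatic (\emph{no-graphs}).
\item[(H2)] \cite{Khot01} (see~\cite{KOWZ23} for larger gaps) For every $d$ there is $\kappa\geq3$ such that it is $\NP$-hard to distinguish graphs with chromatic number at most $\kappa$ from graphs with chromatic number greater than $\kappa^d$.
\end{description}

We take $\gamma\leq1/15$, so that the complete graph $K_6$ is a no-graph. In the constructions, table entries are finite lists, each encoded as one constant.

\begin{definition}[Gap Reduction]
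A \textbf{$(q,g)$-reduction} maps each $5$-regular graph $G=(V,E)$ to a database with $\omega\leq q$, such that $\chi\leq q$ if $G$ is a yes-graph, and $\alpha\leq n/(gq)$ if $G$ is a no-graph.
\end{definition}

Let $g>1$. By~\eqref{eq:basic}, the numbers $n/\alpha$, $\chi_f$ and $\chi$ are all at most $q$ for yes-graphs, and at least $gq$ for no-graphs. So approximating any of $\alpha$, $\eta$ and $\I_{hs}$ within a factor less than $g$ separates the two cases. Also, $G=K_6$ gives a database with $\chi_f\geq gq\geq g\omega$.

\subsection{FD Sets Outside $\F_2$ and Outside $\F_1$}

\begin{lemma}\label{lem:list}
Let $\Sigma\notin\F_2$, let $H$ be a graph, and let $q,r\geq2$. There is a set of tuples $D(H,q,r)$, with one tuple for each triple $(j,K,w)$ where $j\in\Z_q$, $K$ is an $r$-clique of $H$ and $w\in K$, in which $(j,K,w)$ and $(j',K',w')$ conflict iff
\[
w=w'\mbox{ and }j\neq j',\qquad\mbox{or}\qquad (j,K)=(j',K')\mbox{ and }w\neq w' .
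\]
It satisfies $\omega\leq\max\{q,r\}$, and $\chi\leq q$ if $H$ is $q$-colorable.
\end{lemma}

\begin{proof}
Let $W$ be a pseudo-closed set incomparable with an essential set $P=X^+$, where $X$ is quasi-closed. Then $P\cap W$ is closed. It does not contain $X$, so $X\cap W$ is closed too. In the tuple $(j,K,w)$, an attribute of $P$ records $j$ iff it is outside $X$, and records $w$ iff it is outside $W$. The attributes of $W\setminus P$ hold $(j,K)$, and the remaining ones hold $(j,K,w)$. Distinct triples have the following agree sets:
\[
\begin{array}{c|c|c|c}
 & \ w=w'\ & \ w\neq w',\ K\neq K'\ & \ w\neq w',\ K=K'\ \\
\hline
j=j'\ & P & P\cap W & W\\
j\neq j'\ & X & X\cap W & X\cap W
\end{array}
\]
None of them is $U$, and only $X$ and $W$ are not closed. This gives the stated conflicts.

If $t$ has a conflict of the first kind with $t'$ and one of the second kind with $t''$, then $t'$ and $t''$ differ in both $j$ and $w$ and do not conflict. So a clique has only one kind of conflict, and $\omega\leq\max\{q,r\}$. If $\varphi$ is a proper coloring of $H$ by $\Z_q$, then $(j,K,w)\mapsto\varphi(w)+j$ is a proper coloring of the tuples.
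\qed
\end{proof}

\begin{proposition}\label{prop:F2}
If $\Sigma\notin\F_2$, then $\chi/\omega$ is unbounded, and approximating $\I_{hs}$ within any constant is $\NP$-hard.
\end{proposition}

\begin{proof}
Fix $m\geq1$, and put $r=2^m$ and $c=r-1$. Suppose $D(H,q,r)$ is properly colored with $cq$ colors. Let $\Lambda(j,w)$ be the set of colors on the tuples $(j,\cdot,w)$. For fixed $w$ these $q$ sets are disjoint, so one of them has size at most $c$. Label $w$ with such a pair $(j,\Lambda(j,w))$. If all vertices of an $r$-clique $K$ had the same label $(j,\Lambda)$, then the $r$ pairwise conflicting tuples $(j,K,w)$ would use at most $c$ colors. Hence:
\begin{quote}
$(\ast)$ If $\chi\leq cq$, then $H$ has a labeling with at most $q(cq+1)^c$ labels in which no $r$-clique is monochromatic.
\end{quote}
With $q=r$ and $H$ a large complete graph, $(\ast)$ gives $\chi>cq\geq c\,\omega$. This proves the first claim.

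For the second, apply (H2) with $d=m(2c+1)$ and put $q=\kappa^m$. Then $cq+1\leq\kappa^{2m}$, so $q(cq+1)^c\leq\kappa^d$. Given a graph $G=(V,E)$ with at least one edge, let $H$ be its $m$-th lexicographic power. Its vertex set is $V^m$, and two sequences are adjacent if their entries at the first position where they differ are adjacent in $G$. If $G$ is $\kappa$-colorable, then $H$ is $q$-colorable, so $\I_{hs}\leq q-1$ on $D(H,q,r)$.

Suppose $G$ is not $\kappa^d$-colorable. A standard Ramsey argument, by induction on $m$, shows that every labeling of $H$ with $\kappa^d$ labels has a monochromatic $2^m$-clique. Indeed, each set $\{v\}\times V^{m-1}$ contains a monochromatic $2^{m-1}$-clique. For two adjacent vertices $v$ these cliques have the same label, and we take their union. By $(\ast)$, $\I_{hs}\geq cq$. The reduction takes polynomial time for fixed $m$, and $c$ can be arbitrarily large.
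\qed
\end{proof}

\begin{proposition}\label{prop:F1}
If $\Sigma\notin\F_1$, there is a polynomial-time $(3,g)$-reduction with $g>1$.
\end{proposition}

\begin{proof}
If $\Sigma\notin\F_2$, use $D(G,3,2)$, which has $n=6|E|$. A consistent subset uses at most one $j$ with each vertex $w$. Regard it as the color of $w$, and color unused vertices arbitrarily. An edge then contributes at most two tuples, and at most one if it is monochromatic. For a no-graph we get $\alpha\leq(2-\gamma)|E|=(1-\gamma/2)\,n/3$.

Otherwise three pseudo-closed sets $X_1,X_2,X_3$ have the same closure. Encode a \emph{point} $(p_1,p_2,p_3)$ by the tuple in which an attribute records $p_i$ iff it is outside $X_i$. Two points that differ exactly in the positions $I\neq\emptyset$ have the agree set $\bigcap_{i\in I}X_i$. By Lemma~\ref{lem:closure}(iii), they conflict iff they differ in exactly one position.

We use a bipartite graph $F$ made of five \emph{blocks}. Block $i$, for $1\leq i\leq5$, is $K_{3,3}$ with one edge $l_ir_i$ removed, where $l_i$ is on the left. Add a left vertex $l_0$, a right vertex $r_6$, and six \emph{links} $l_ir_{i+1}$ for $0\leq i\leq5$. Then $F$ has $32$ vertices and $46$ edges, and block vertices have degree $3$. A matching that covers a block contains both or neither of the two links at that block, because the block has three vertices on each side. Hence a perfect matching of $F$, which must contain $l_0r_1$, contains all links. Likewise, all links have the same color in any proper $3$-edge-coloring of $F$, and such a coloring exists by K\"onig's theorem.

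The \emph{groups} are the sets $\{v\}\times\Z_3$ for $v\in V$, and $\{(u,i),(v,i)\}$ for $uv\in E$ and $i\in\Z_3$. Each $z\in V\times\Z_3$ lies in six groups. Take a copy $F_z$ of $F$, assign these groups to its six links, and name both ends of a link by its group. Give all other vertices names used nowhere else. For each edge of $F_z$ create the point (name of left end, name of right end, $z$). Thus $n=138|V|$. Two points conflict iff they are adjacent edges of one copy, or links of the same group in different copies. The points of a clique vary in only one position, so $\omega\leq3$.

If $\varphi:V\to\Z_3$ is a proper coloring, color the edges of $F_{(v,i)}$ so that its links get the color $\varphi(v)+i$. This shows $\chi\leq3$.

Now let $G$ be a no-graph. A consistent subset is a matching in each $F_z$, with $16$ edges if it is perfect and at most $15$ otherwise. No two elements $z$ with a perfect matching share a group, so these elements form a proper partial coloring of $G$. At least $\gamma|E|=5\gamma|V|/2$ edges touch an uncolored vertex, so at least $\gamma|V|/2$ vertices are uncolored. Therefore $\alpha\leq45|V|+(1-\gamma/2)|V|=(1-\gamma/92)\,n/3$.
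\qed
\end{proof}

\subsection{FD Sets Outside $\F_3$ and Outside $\F_4$}\label{sec:game}

Let $G=(V,E)$ be $5$-regular and $k\geq1$. In this section $v\in V^k$ and $e\in E^k$ denote sequences, and $(v,e)$ is \emph{incident} if $v_i\in e_i$ for all $i$. Under the uniform distribution on incident pairs, $v$ and $e$ are each uniform. Let $T(e)$ be the set of sequences $\tau=(\tau_1,\dots,\tau_k)$ in which $\tau_i$ gives the ends of $e_i$ two distinct colors from $\Z_3$. We fix a bijection of each $T(e)$ with $\Z_6^k$, so that $\tau+b$ makes sense for $b\in\Z_6^k$.

In the \emph{$k$-fold coloring game}, a uniform incident pair is drawn. One player sees $v$ and answers $\sigma\in\Z_3^k$. The other sees $e$ and answers $\tau\in T(e)$. They win if $\sigma_i=\tau_i(v_i)$ for all $i$. On a no-graph they win the $1$-fold game with probability at most $1-\gamma/2$. Raz's parallel repetition theorem~\cite{Raz98} gives the following; see also~\cite[Corollary~2.3]{CKN18}.

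\begin{description}
\item[(H3)] There is $\delta\in(0,1]$ such that for all no-graphs and all $k$, the $k$-fold game is won with probability at most $2^{-3\delta k}$.
\end{description}

For $j\leq k$, put $\sigma^{j}(v,e,\tau)=(\tau_1(v_1),\dots,\tau_j(v_j),0,\dots,0)\in\Z_3^k$. We need a standard list version of (H3).

\begin{lemma}\label{lem:decode}
Let $G$ be a no-graph, $(v,e)$ a uniform incident pair, and $x$ a random variable independent of it. Let $\Lambda_x(v)\subseteq\Z_3^k$ and $M_x(e)\subseteq T(e)$ be sets, each of expected size at most $1$. Then, for $1\leq j\leq k$,
\[
\Pr\big[\sigma^{j}(v,e,\tau)\in\Lambda_x(v)\mbox{ for some }\tau\in M_x(e)\big]\leq3\cdot2^{-\delta j}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, the probability that one of the two sets is larger than $2^{\delta j}$ is at most $2\cdot2^{-\delta j}$. Let $\pi$ be the probability that the event holds and neither set is that large. In the $j$-fold game, let the players use $x$ and the last $k-j$ coordinates as shared randomness, and answer with the first $j$ entries of random members of their sets. They win with probability at least $\pi2^{-2\delta j}$. By (H3), $\pi\leq2^{-\delta j}$.
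\qed
\end{proof}

Now let $\Sigma\notin\F_3$. By Definition~\ref{def:classes}, there are incomparable essential sets $P,Q$ and an attribute $B\in Q\setminus P$ such that one of the following cases holds.
\begin{description}
\item[I.] Condition (a) fails: $Q\setminus\{B\}$ is not closed, so its closure is $Q$.
\item[II.] Condition (a) holds for all pairs, but $(U\setminus\{A,B\})^+=U$ for some $A\in P\setminus Q$.
\item[III.] $\Sigma\in\F_4$, but $(U\setminus\{B\})^+=U$.
\end{description}
Choose quasi-closed $X,Y$ with $X^+=P$ and $Y^+=Q$. In Cases II and III, condition (a) says that removing an attribute of $P\setminus Q$ from $P$ leaves a closed set, which cannot contain $X$. The same holds for $Q$ and $Y$. So
\begin{equation}\label{eq:private}
P\setminus Q\subseteq X\quad\mbox{and}\quad Q\setminus P\subseteq Y\qquad\mbox{in Cases II and III.}
\end{equation}
It follows that $Y\setminus\{B\}=Y\cap(Q\setminus\{B\})$ is closed in these two cases, and similarly $X\setminus\{A\}$ is closed in Case~II.

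\begin{definition}[Constructions I, II and III]\label{def:construction}
Fix $1\leq k_1<\dots<k_L=k$, with $L=1$ in Cases I and II. Let $\Gamma=\{0\}$ in Case I and $\Gamma=\Z_6^k$ otherwise. A \textbf{cell} is a quadruple $(a,b,v,e)$ with $a\in\Z_3^k$, $b\in\Gamma$ and $(v,e)$ incident. The database has a tuple $(\ell,a,b,v,e,\tau)$ for each \textbf{scale} $\ell\in\{1,\dots,L\}$, each cell and each $\tau\in T(e)$. With $\sigma=\sigma^{k_\ell}(v,e,\tau)$, its entry at an attribute $C$ is as follows.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|}
\hline
Position of $C$ & Entry\\
\hline
$P\cap Q$ & records $a$ iff $C\notin X$, and records $b$ iff $C\notin Y$\\
$Q\setminus P$ & $(a,e,\tau+b)$ if $C=B$, and $(a,e)$ otherwise\\
$U\setminus(P\cup Q)$ & $(\ell,a,b,v,e)$\\
\hline
$P\setminus Q$, Case I & $(v,\sigma+a)$ if $C\in X$, and $(a,v,\sigma)$ otherwise\\
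$P\setminus Q$, Case II & $(b,v,\sigma+a)$ if $C=A$, and $(b,v)$ otherwise\\
$P\setminus Q$, Case III & $(\ell,b,v,\sigma+a)$\\
\hline
\end{tabular}
\end{center}
\end{definition}

An entry in $P\setminus Q$ determines $\ell$, $b$ and $v$, and the entry at $B$ then determines $a$, $e$ and $\tau$. So the tuples are distinct, and $n=L\,6^kN$, where $N$ is the number of cells. The database can be built in time $|V|^{O(k)}$.

Informally, each pair $(a,b)$ indexes a copy of the game. The shifts $\sigma+a$ and $\tau+b$ make the copies compete for answers, so that an average copy gets at most one answer per question. They also allow all copies to follow the same strategy without conflict. We prove the latter property first.

\begin{lemma}\label{lem:complete}
In all three constructions $\omega\leq6^k$. If $G$ is a yes-graph, then $\chi\leq6^k$.
\end{lemma}

\begin{proof}
For arbitrary maps $\varphi_1,\dots,\varphi_k:V\to\Z_3$, let $J(\varphi)$ be the set of tuples in which each $\tau_i$ is the restriction of $\varphi_i$ to $e_i$. Within $J(\varphi)$, the pair $(\ell,v)$ determines $\sigma$, and $e$ determines $\tau$. We compute the agree set of two distinct tuples of $J(\varphi)$, using primes for the second one.
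\begin{itemize}
\item Let $a=a'$ and $b=b'$. The tuples agree on $P\cap Q$. They agree on all of $P\setminus Q$ if $(\ell,v)=(\ell',v')$, and on none of it otherwise. They agree on all of $Q\setminus P$ if $e=e'$, and on none of it otherwise. Both equalities together would make the tuples equal. So the agree set is $P\cap Q$, $P$ or $Q$.
\item Let $a\neq a'$ and $b=b'$. All entries that contain $a$ or $\sigma+a$ differ. The agree set is $X\cap Q$, except in Case II with $v=v'$, where it is $X\setminus\{A\}$ by~\eqref{eq:private}.
\item Let $a=a'$ and $b\neq b'$, which excludes Case I. All entries that contain $b$ or $\tau+b$ differ. The agree set is $Y\cap P$ if $e\neq e'$, and $Y\setminus\{B\}$ if $e=e'$.
\item Let $a\neq a'$ and $b\neq b'$. The agree set is $X\cap Y$.
\end{itemize}
All these sets are closed, by Lemma~\ref{lem:closure}(ii) and the remark after~\eqref{eq:private}. So $J(\varphi)$ is consistent.

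Let $D'$ be a set of tuples, and suppose each $\varphi_i$ is proper on the edges $e_i$ that occur in $D'$. Permuting the three colors separately in each $\varphi_i$ gives $6^k$ consistent sets that cover $D'$. For a yes-graph we can take $D'=D$, so $\chi\leq6^k$.

Finally let $D'$ be a clique. Any two tuples with $v\neq v'$ and $e\neq e'$ have the agree set $P\cap Q$, $X\cap Q$, $Y\cap P$ or $X\cap Y$, and so do not conflict. Hence any two of the pairs $(v,e)$ in $D'$ share a component, and therefore all share $v$ or all share $e$. For each $i$, the edges $e_i$ in $D'$ then form a star, which can be properly colored. So $D'$ is covered by $6^k$ consistent sets, and $|D'|\leq6^k$.
\qed
\end{proof}

For a consistent $J\subseteq D$, let $M_{a,b}(e)$ be the set of all $\tau$ that occur in tuples of $J$ with the given $a$, $b$ and $e$. Define the \emph{load} of a cell $(a,b,v,e)$ to be $|M_{a,b}(e)|$. At each scale, the number of tuples of $J$ in a cell is at most its load.

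\begin{lemma}\label{lem:sound}
Let $J$ be consistent. The average load of a cell is at most $1$, and in Case~I every load is at most $1$. If $G$ is a no-graph, then for each $\ell$ at most $3\cdot2^{-\delta k_\ell}N$ cells contain a tuple of $J$ of scale $\ell$.
\end{lemma}

\begin{proof}
In Case I, tuples of $J$ with the same $(a,e)$ agree on $Q\setminus\{B\}$. So they agree on $B$ and have the same $\tau$. In Cases II and III, tuples of $J$ with the same $(a,e,\tau+b)$ agree on $Y$, and so on $Q$. By~\eqref{eq:private}, the nonempty set $Q\setminus Y$ lies in $P\cap Q$, and its attributes record $b$. Hence these tuples have the same $b$ and the same $\tau$. Since $\tau+b$ takes at most $6^k$ values, $\sum_b|M_{a,b}(e)|\leq6^k=|\Gamma|$ for all $a$ and $e$. This proves the claims on loads.

Let $\Lambda^\ell_{a,b}(v)$ be the set of all $\sigma$ that occur in tuples of $J$ with the given $\ell$, $a$, $b$ and $v$. Tuples of $J$ with the same $(\ell,b,v,\sigma+a)$ agree on $X$, and so on $P$. Every attribute of the nonempty set $P\setminus X$ records $a$; in Cases II and III this uses~\eqref{eq:private}. Hence these tuples have the same $a$ and the same $\sigma$, and $\sum_a|\Lambda^\ell_{a,b}(v)|\leq3^k$ for all $\ell$, $b$ and $v$. Now apply Lemma~\ref{lem:decode} with $j=k_\ell$ and $x=(a,b)$ uniform.
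\qed
\end{proof}

\begin{proposition}\label{prop:F4}
If $\Sigma\notin\F_4$, then for every $k$ there is a $(6^k,\,2^{\delta k}/3)$-reduction running in time $|V|^{O(k)}$.
\end{proposition}

\begin{proof}
Use Construction I or II. A consistent $J$ has at most one tuple in each cell. In Case I this is because loads are at most $1$. In Case II it is because the tuples of a cell agree on $U\setminus\{A,B\}$, whose closure is $U$. For a no-graph, Lemma~\ref{lem:sound} gives $|J|\leq3\cdot2^{-\delta k}N=3\cdot2^{-\delta k}n/6^k$. Lemma~\ref{lem:complete} supplies the other requirements.
\qed
\end{proof}

In Case III a cell may hold many tuples of $J$, and by Corollary~\ref{cor:approx} the gap cannot be as large. We show instead that, up to small error terms, a cell contributes only at the one scale that matches its load.

\begin{proposition}\label{prop:F3}
Let $\Sigma\in\F_4\setminus\F_3$ and $c=\lceil4/\delta\rceil$. For every $L$ there is a $(6^k,\,L/3)$-reduction running in time $|V|^{O(k)}$, where $k=c^LL$.
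\end{proposition}

\begin{proof}
For $0\leq\ell\leq L$ put $k_\ell=c^\ell L$ and $\lambda_\ell=L\,3^{k_\ell}$, and use Construction III. By Lemma~\ref{lem:complete}, it suffices to show that $|J|\leq3N=(3/L)\,n/6^k$ when $G$ is a no-graph and $J$ is consistent. Call a tuple of $J$ of scale $\ell$ \emph{light}, \emph{medium} or \emph{heavy} according as the load of its cell is at most $\lambda_{\ell-1}$, lies in $(\lambda_{\ell-1},\lambda_\ell]$, or exceeds $\lambda_\ell$.

\emph{Heavy tuples.} Tuples with the same cell, scale and $\sigma$ agree on $U\setminus\{B\}$, whose closure is $U$. So a cell holds at most $3^{k_\ell}$ tuples of $J$ of scale $\ell$. By Lemma~\ref{lem:sound} and Markov's inequality, at most $N/\lambda_\ell$ cells have load above $\lambda_\ell$. Thus each scale has at most $N/L$ heavy tuples.

\emph{Medium tuples.} A cell has medium tuples at no more than one scale, so their number is at most its load. In total there are at most $N$ medium tuples.

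\emph{Light tuples.} By Lemma~\ref{lem:sound}, the number of light tuples of scale $\ell$ is at most
\[
\lambda_{\ell-1}\cdot3\cdot2^{-\delta k_\ell}N\ \leq\ 3L\,(3/16)^{k_{\ell-1}}N\ \leq\ 3L\,4^{-L}N\ \leq\ N/L .
\]
Here we used $\delta k_\ell\geq4k_{\ell-1}$, $k_{\ell-1}\geq L$ and $3L^2\leq4^L$.

Each of the three kinds accounts for at most $N$ tuples, so $|J|\leq3N$.
\qed
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[of Theorem~\ref{th:main}]
The achievable factors follow from Proposition~\ref{prop:chain}, inequality~\eqref{eq:basic} and Corollary~\ref{cor:approx}. Assume $\PT\neq\NP$. By (H1), Proposition~\ref{prop:F1} excludes a PTAS for all three quantities outside $\F_1$. Proposition~\ref{prop:F2} excludes constant factors for $\I_{hs}$ outside $\F_2$. Propositions~\ref{prop:F4} and~\ref{prop:F3}, with $k$ and $L$ large constants, exclude constant factors for all three quantities outside $\F_3$.

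For the starred entries we let the parameters grow. In Proposition~\ref{prop:F3} take $L=\lceil\log\log|V|\rceil$. Then $k$ is polylogarithmic in $|V|$, so the reduction takes quasi-polynomial time and $\log\log n=O(L)$. The gap is thus $\Omega(\log\log n)$. In Proposition~\ref{prop:F4} take $k=\lceil\log|V|\rceil^{s}$ for an integer $s>1/\epsilon$. Then $\log n=O(\log^{s+1}|V|)$, so $\log^{1-\epsilon}n=o(k)$, and the gap exceeds $2^{\log^{1-\epsilon}n}$ for large $|V|$. In either case an algorithm with the excluded factor would solve the problem in (H1) in quasi-polynomial time.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:structure}]
The inequalities hold in the stated families by Proposition~\ref{prop:chain} and Corollary~\ref{cor:approx}. The converse in item~2 is part of Proposition~\ref{prop:F2}. For the other converses, apply Propositions~\ref{prop:F1}, \ref{prop:F4} and~\ref{prop:F3} to $G=K_6$. Outside $\F_1$ this gives $\chi\geq\chi_f>\omega$, and outside $\F_3$ it makes $\chi_f/\omega$ unbounded. Outside $\F_4$ it gives $\omega\leq6^k$ and $\chi_f\geq6^k2^{\delta k}/3$. This rules out item~4 and, for large $k$, yields the last claim with $\delta'=\delta/3$.
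\qed
\end{proof}

\section{Conclusions and Future Work}

Under the stated complexity assumptions, we have determined for every FD set whether $\I_{hs}$, the degree of consistency $\eta$ and the size of a largest consistent subset can be computed exactly, within a constant, or within a polylogarithmic factor. The results bear on the choice of a measure. For common dependencies such as those of Example~\ref{ex:cycle}, $\eta$ has a constant-factor approximation, while $\I_{hs}$ has none unless $\PT=\NP$. Throughout $\F_4$, the estimate $w_0$ in Corollary~\ref{cor:approx} needs only a fixed number of group-by queries with sums and maxima.

We have not determined the best factors within each class. The widest gap with a polylogarithmic upper bound is in $\F_4\setminus\F_3$, where our lower bound is $\Omega(\log\log n)$ and the exponent of the upper bound depends on $|U|$. It also remains to be seen how much of the classification carries over to conditional FDs and other denial constraints, for which conflicts are no longer described by a closure operator.

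\end{document}
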